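# From Worst-Case to Small-Loss Bounds in Oracle-Efficient Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Oracle-efficient algorithms with small-loss bounds have been obtained from structural conditions, such as the approximability condition of Wang, Hu, Muthukumar and Abernethy (2022). We ask whether a worst-case regret bound alone is enough. The answer is governed by one number attached to the loss function, which we call its *tie ratio* $\kappa$. We give a filter that treats any learner as a black box and turns regret $C\sqrt T$ into $C\sqrt{(1+\epsilon)\kappa L_T^*}$ plus lower-order terms, where $L_T^*$ is the loss of the best expert. For every finite loss matrix the factor $\kappa$ is optimal, even among reductions that also call the offline oracle.

Classification has $\kappa=2$ for any number of labels. Hence every efficient or oracle-efficient online classifier with $\sqrt T$ regret yields one with a small-loss bound. For other losses, we construct problems with an efficient $O(\sqrt T)$ bound on which oracle-efficient learners have regret $\Omega(\sqrt T)$ although $L_T^*=0$. Finally, we show that the black box alone cannot provide adaptation to stochastic labels, while the black box together with the oracle gives a best-of-both-worlds bound.

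## 1 Introduction

Online learning models repeated decisions against an adversary. In each of $T$ rounds the learner sees a context, takes an action, and is charged a loss in $[0,1]$. Its regret is its total loss minus $L_T^*$, the total loss of the best of $K$ experts. Exponential weights has regret $O(\sqrt{T\ln K})$. With suitable tuning it also has the *small-loss bound* $O(\sqrt{L_T^*\ln K}+\ln K)$, which is much smaller when some expert performs well (Cesa-Bianchi and Lugosi, 2006).

When $K$ is exponentially large, one seeks *oracle-efficient* algorithms. These run in polynomial time, given an offline oracle that finds the best expert on a weighted dataset. Such algorithms do not always exist (Hazan and Koren, 2016). Dudík et al. (2020) showed that generalized follow-the-perturbed-leader (GFTPL) has $\sqrt T$ regret when its perturbation translation matrix (PTM) is *admissible*. Wang et al. (2022) observed that admissibility does not give the multiplicative stability used in small-loss analyses. They recovered that stability from a different condition, *approximability*, and constructed approximable PTMs for several applications.

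Their work makes adaptivity look like a second design problem, to be solved after the worst-case problem. We ask whether this is necessary:

> *If a problem has an oracle-efficient algorithm with regret $C\sqrt T$, does it have one with a small-loss bound, and at what price?*

We determine the price for every finite loss matrix. Our contributions are as follows.

- **A black-box reduction.** We define the tie ratio $\kappa$ and give a filter that replaces $T$ by roughly $\kappa L_T^*$ in the regret bound of any learner (Theorem 1). The filter needs no knowledge of $T$, of $L_T^*$, or of the learner's bound, and it assumes no stability.
- **Matching lower bounds.** No efficient reduction can replace $\kappa$ by a smaller number, even with the offline oracle (Theorem 2). In particular, oracle-efficient worst-case learning does not in general imply oracle-efficient small-loss learning (Corollary 1).
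- **Applications.** Classification has $\kappa=2$, so it requires no structural condition beyond the existence of a worst-case algorithm. We also obtain small-loss bounds for contextual auctions and online max-cut, and we remove the dependence on $T$ from a recent first-order bound of Attias et al. (2026).
- **A best-of-both-worlds bound.** For classification with stochastic labels and arbitrary contexts, the black box alone cannot improve on $\sqrt T$ (Theorem 5). Adding the oracle gives constant regret while retaining the small-loss bound (Theorem 6).

## 2 Related Work

### 2.1 Oracle-efficient online learning

Perturbed-leader methods are oracle-efficient for linear losses (Kalai and Vempala, 2005), for transductive problems and classes with small separators (Syrgkanis et al., 2016), and for admissible, implementable PTMs (Dudík et al., 2020). Beyond linear losses, Wang et al. (2022) prove small-loss bounds under approximability. Block and Shetty (2025) state such bounds for classes whose members are separated in $L^2$. Both use stability of the kind studied in differential privacy (Abernethy et al., 2019). Attias et al. (2026) obtain a first-order bound for Littlestone classes from a specific exponential-weights construction.

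Each of these results analyzes a particular algorithm. Our reduction uses only a regret guarantee. Our oracle lower bound adapts the idea of hiding a chain of successively better experts from Hazan and Koren (2016).

### 2.2 Adaptive online learning

The closest result is that of Filmus et al. (2023). For binary classes of Littlestone dimension $d$, they refine the worst-case bound of Alon et al. (2021) to the optimal $\Theta(\sqrt{dL_T^*}+d)$. Their learners evaluate variants of the Littlestone dimension and are not efficient in general. Mayo (2026) and Sakaue (2026) give dedicated small-loss algorithms for linear and convex losses. The black-box reductions of Lykouris et al. (2018) and Cutkosky (2019) start from learners that are already adaptive.

Several ingredients of the filter have precedents. Updating only after mistakes is the classical way to handle $L_T^*=0$ (Littlestone, 1989). Truncation of small probabilities appears in Allenberg et al. (2006) and Lykouris et al. (2018). Van der Hoeven (2020) pays for the regret of gradient descent with the gap between a surrogate loss and the zero-one loss. Our threshold update is a virtual queue in the sense of Neely (2010). To our knowledge, the general reduction, the tie ratio, and its optimality are new.

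## 3 Filtering with Small-Loss Bound

In this section we describe the filter and determine the price of adaptivity. Implementation is discussed in Section 4, and the proofs are in Appendix A.

**Preliminaries.** A *game* consists of finite sets $\mathcal A$ of actions and $\mathcal Y$ of outcomes, and a loss $\ell:\mathcal A\times\mathcal Y\to[0,1]$. We extend $\ell$ linearly in its first argument. We assume $\min_a\ell(a,y)=0$ for each $y$, since subtracting this minimum preserves regret and can only reduce $L_T^*$. We exclude the trivial case in which one action has zero loss on every outcome.

An expert $x\in\mathcal X$ maps contexts $w\in\mathcal W$ to actions or to distributions over actions. An oblivious adversary chooses examples $(w_t,y_t)$ from a set $\mathcal E\subseteq\mathcal W\times\mathcal Y$. The learner sees $w_t$, chooses $p_t\in\Delta(\mathcal A)$, and then sees $y_t$. We write

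$$\widehat L_T=\sum_{t=1}^T\ell(p_t,y_t),\qquad L_T^*=\min_{x\in\mathcal X}\sum_{t=1}^T\ell(x(w_t),y_t),\qquad R_T=\widehat L_T-L_T^*.$$

The non-contextual setting has a single context and $\mathcal A=\mathcal X$.

**Definition 1 (Base learner).** A base learner $\mathcal B$ maps a list $S$ of examples and a context $w$ to a distribution $\mathcal B(S,w)\in\Delta(\mathcal A)$. It has *regret bound* $U$, where $U$ is nondecreasing, if its regret is at most $U(n)$ on every sequence of $n$ examples from $\mathcal E$, for every $n$.

A randomized algorithm with expected regret at most $U$ against oblivious adversaries is a base learner: let $\mathcal B(S,w)$ be the law of its action after a fresh run on $S$. An algorithm with a $\sqrt T$ bound for a known horizon qualifies after the doubling trick.

For weights $v\in\mathbb R_{\ge0}^{\mathcal Y}$, let

$$\operatorname{OPT}(v)=\min_{a\in\mathcal A}\sum_y v_y\ell(a,y).$$

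The minimizers are the *leaders* of $v$. An outcome is *charged* under $v$ if at least one leader has positive loss on it.

**Definition 2 (Tie ratio).** The tie ratio of a game is

$$\kappa=\sup_{v:\ \operatorname{OPT}(v)>0}\ \frac{\sum_{y\text{ charged under }v}v_y}{\operatorname{OPT}(v)}.$$

We always have $\kappa\ge1$. The ratio is large when many tied leaders err on different examples, or when their losses come in very small units. It depends only on the loss matrix, and not on the expert class or a PTM. Its role comes from the following rounding property.

**Lemma 1.** *Let $\kappa$ be at least the tie ratio. For every $q\in\Delta(\mathcal A)$ and $\lambda\ge0$ there is $p\in\Delta(\mathcal A)$ such that*

$$(1-\kappa\lambda)\,\ell(p,y)\le\big(\ell(q,y)-\lambda\big)_+\qquad\text{for all }y\in\mathcal Y.\tag{1}$$

For $\kappa\lambda<1$, the distribution $p$ has no loss on outcomes where $q$ has loss at most $\lambda$, and it is only slightly worse elsewhere. It can be found by a linear program over the loss matrix. In our applications there is a direct rule that examines only the support of $q$.

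**Lemma 2.** *Suppose every nonzero loss is at least $\tau$, and each outcome has at most $j$ zero-loss actions. Then the tie ratio is at most $\kappa=(j+1)/\tau$. For this $\kappa$ and $\kappa\lambda<1$, inequality (1) holds with*

$$p\propto q-r,\qquad r(a)=c\min\{q(a),\lambda/\tau\},$$

*where $c\le1$ is the largest number for which $\sum_a r(a)\le\kappa\lambda$.*

Thus classification has tie ratio $2$ for any number of labels. A metric loss with minimum distance $\tau$ has tie ratio $2/\tau$. The *avoidance game* $\ell(a,y)=\mathbb I[a=y]$ on $A$ actions has tie ratio $A$. The matching lower bounds come from uniform weights on two labels, on a closest pair, and on all outcomes, respectively.

**Simple example.** In binary classification, identify $q$ with the probability of label $1$. Fix $\lambda\in(0,1/2)$ and predict $(q-\lambda)/(1-2\lambda)$, clipped to $[0,1]$. Forward an example to the base learner only when the loss of $q$ exceeds $\lambda$. If $n$ examples are forwarded and $U(n)=C\sqrt n$, summing (1) gives

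$$(1-2\lambda)\widehat L_T\le L_T^*+C\sqrt n-\lambda n\le L_T^*+\frac{C^2}{4\lambda}.$$

Each forwarded example earns a surplus $\lambda$, and this surplus pays for the base learner's regret. The general algorithm tunes $\lambda$ by comparing the number of forwarded examples with its own loss.

> **Algorithm 1: Filter**
>
> **Input:** a base learner $\mathcal B$, an upper bound $\kappa$ on the tie ratio, and $\epsilon\in(0,1]$.
>
> Start with an empty list $S$, and let $n_t$ be its length after round $t$. For $t=1,2,\dots$:
>
> 1. Observe $w_t$ and obtain the advice $q_t=\mathcal B(S,w_t)$.
> 2. Set $\displaystyle\lambda_t=\frac{(n_{t-1}-\kappa\widehat L_{t-1})_+}{\epsilon\kappa(\widehat L_{t-1}+1)}$.
> 3. Play a $p_t$ satisfying (1) for $(q_t,\lambda_t)$. If $\kappa\lambda_t\ge1$, take $p_t=q_t$.
> 4. Observe $y_t$. If $\ell(q_t,y_t)>\lambda_t$, forward $(w_t,y_t)$ by appending it to $S$.

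The main property of the filter holds regardless of where the advice comes from.

**Lemma 3.** *For any advice $q_1,q_2,\dots$, let $F$ be the set of forwarded rounds up to $T$. Then*

$$|F|\le(1+\epsilon)\kappa(\widehat L_T+1),\qquad \widehat L_T\le\sum_{t\in F}\ell(q_t,y_t)+\frac{4\kappa}{\epsilon}\ln(\widehat L_T+2).$$

**Theorem 1.** *If $\mathcal B$ has regret bound $U$, then for all $T$ Algorithm 1 satisfies*

$$R_T\le U\!\left(\big\lfloor(1+\epsilon)\kappa(\widehat L_T+1)\big\rfloor\right)+\frac{4\kappa}{\epsilon}\ln(\widehat L_T+2).\tag{2}$$

*In particular, if $U(n)=C\sqrt n$ with $C\ge1$, then*

$$R_T\le C\sqrt{(1+\epsilon)\kappa L_T^*}+O\!\left(\kappa C^2+\frac{\kappa}{\epsilon}\ln\!\Big(L_T^*+\frac{2\kappa}{\epsilon}\Big)\right).\tag{3}$$

*For classification, taking $\epsilon=1$ gives $R_T=O(C\sqrt{L_T^*}+C^2)$.*

**Comparison to approximability.** Wang et al. (2022) control the ratio of an action's probabilities before and after an update. The filter does not control this ratio, and it often sets probabilities to zero. For classification its only assumption is also necessary, because a small-loss bound implies a worst-case bound. For games with a large tie ratio, an approximable PTM can give much better results than Theorem 1. The next results show that some additional structure is then unavoidable.

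**Optimality of the tie ratio.** Suppose experts and contexts are named by integers in $[K]$. A learner may evaluate a named expert on a named context. It may also call the offline oracle on any real-weighted dataset, including synthetic examples. Its *query cost* is the total number of names appearing in its queries.

**Theorem 2.** *Fix a game with tie ratio $\kappa$, and fix $C\ge1$. For every sufficiently large $T$ and every $Q\ge1$, there is a random problem $(\mathcal X,\mathcal E)$ with $K=\operatorname{poly}(T,Q,|\mathcal Y|)$, together with a sequence of $T$ examples, such that:*

1. *one fixed base learner, which makes no queries, has regret bound $C\sqrt n$ on every realization of the problem;*
2. *$\mathbb E L_T^*\le T/\kappa$, and every learner of query cost at most $Q$ has $\mathbb E R_T\ge C\sqrt T-2$.*

By Jensen's inequality, no polynomial-time reduction can guarantee $C\sqrt{\kappa'L_T^*}+o(\sqrt T)$ with $\kappa'<\kappa$. Thus the leading constant in (3) is optimal as $\epsilon\to0$. Letting the game grow with $T$ rules out adaptivity altogether.

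**Corollary 1.** *For every integer $A\ge2$ and every $Q\ge1$, there is a random problem with $T=A^2$ and $K=\operatorname{poly}(T,Q)$ that has an efficient base learner with regret bound $2\sqrt n$, but on which $L_T^*=0$ and every learner of query cost at most $Q$ has $\mathbb E R_T\ge\sqrt T-1$.*

This separation is computational: exponential weights has regret $O(\ln(TQ))$ on the same sequence.

In Theorem 2, the base learner's guarantee covers a restricted example set $\mathcal E$. For zero-one losses, both this restriction and the query bound can be removed at a logarithmic cost.

**Theorem 3.** *Fix a game with losses in $\{0,1\}$ and tie ratio $\kappa$, and fix $C\ge1$. For every sufficiently large $T$ there is a known class with $\mathcal E=\mathcal W\times\mathcal Y$ and an efficient base learner with regret bound $C\sqrt n$. On a random sequence with $\mathbb E L_T^*\le T/\kappa$, every learner for this class has*

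$$\mathbb E R_T\ge\frac{C\sqrt T}{4\sqrt{\ln|\mathcal Y|}}.$$

The experts in these lower bounds output distributions over actions.

## 4 Oracle-efficiency and Applications

For GFTPL, the distribution $\mathcal B(S,w)$ can be sampled but is generally not available exactly. Call a random policy $x$ a *sample* for $S$ if $\mathbb E\,x(w)=\mathcal B(S,w)$ for every $w$. For GFTPL, a sample is the perturbed leader under fresh noise. For a general randomized algorithm, it is the frozen state after a fresh run on $S$.

Keep a pool of independent samples, and discard it whenever $S$ grows. In round $t$, if $|S|=n$, enlarge the pool to

$$k_{n,t}=\big\lceil2(n+1)^2\ln(2t/\xi)\big\rceil$$

samples and use their average prediction as the advice.

**Theorem 4.** *Let $\xi\in(0,1)$. With probability at least $1-\xi$, the sampled filter satisfies (2) for all $T$ with $4$ replaced by $7$. It then also satisfies (3) when $U(n)=C\sqrt n$. It draws $O((n_T+1)^3\ln(2T/\xi))$ samples in total, each from a history of length at most $n_T\le2\kappa(\widehat L_T+1)$.*

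The proof is in Appendix B. Taking $\xi=1/T$ gives the regret bound in expectation, with an additive $1$. The total number of samples is polynomial in $L_T^*$, $\kappa$ and $C$, and logarithmic in $T$. When $L_T^*$ is large, it exceeds the constant number of oracle calls per round used by Wang et al. (2022).

### 4.1 Applications in online auctions

Consider a digital-goods auction with $b$ bidders whose values lie in $\{1/m,\dots,1\}$. An expert maps a context to a vector of bidder-specific prices on the same grid. The normalized loss is the value that the seller fails to extract:

$$\ell(a,y)=\frac1b\sum_{i=1}^b\big(y_i-a_i\,\mathbb I[a_i\le y_i]\big).$$

Only $a=y$ has zero loss, and every other loss is at least $1/(bm)$. Lemma 2 gives $\kappa\le2bm$ and an efficient rounding rule, although there are $m^b$ actions.

Suppose the expert class has an implementable, $\delta$-admissible PTM with $N$ columns. GFTPL then has expected regret $O(N\sqrt T/\delta)$ (Dudík et al., 2020, Theorem 2.5). After filtering, the expected regret is

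$$O\!\left(\frac N\delta\sqrt{bmL_T^*}+bm\Big(\frac{N^2}{\delta^2}+\ln(L_T^*+2bm)\Big)\right).$$

The PTM need not be approximable or negatively implementable, because the filter forwards only observed, unweighted examples.

### 4.2 Other applications

**Transductive online classification.** With $m$ known feature vectors, the algorithm of Wang et al. (2022) is a base learner with $C=O((m\ln K)^{1/4})$. Filtering preserves the order of its regret and reduces the oracle's input size from $O(T+m)$ to $O(L_T^*+m)$. The rule of Lemma 2 only plays labels proposed by sampled classifiers. It therefore fits their protocol, in which a classifier is chosen after the feature is seen. Any improvement in the worst-case bound for this problem now carries over to the small-loss bound.

**Littlestone classes.** For a binary class of VC dimension $d$, Attias et al. (2026) start from an oracle-based realizable learner with mistake bound $M$. They obtain regret $O(\sqrt{MT\ln T})$ using $O(T^{d+1})$ consistency queries. They also prove the first-order bound $O(\sqrt{ML_T^*\ln T}+M\ln T)$. Applying (2) to their worst-case algorithm, with doubling, gives

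$$R_T=O\big(\sqrt{ML_T^*\Lambda}+M\Lambda\big),\qquad\Lambda=\ln(L_T^*+M+1),$$

which does not depend on $T$. Every prediction uses a history of length $n=O(L_T^*+M\Lambda)$, so $O(Tn^{d+1})$ queries suffice.

**Online max-cut.** Here the learner predicts whether two of $V$ vertices lie on opposite sides of a cut. Christiano (2014), improving on Hazan et al. (2012), gives a polynomial-time algorithm with regret $O(\sqrt{VT})$. Filtering gives regret $O(\sqrt{VL_T^*}+V)$ in polynomial time, without an oracle. Cuts have Littlestone dimension $V-1$, so this matches the lower bound of Filmus et al. (2023).

**Arbitrary costs.** Suppose the base learner has regret bound $C\sqrt n$ for cost vectors $c_t\in[0,1]^A$, normalized to have minimum zero. Give the filter the binary costs $\mathbb I[c_t(a)>u_t]$, with independent uniform $u_t\in[0,1]$. This preserves expected losses, and Lemma 2 gives $\kappa\le A+1$. By Jensen's inequality, (3) holds in expectation with this value of $\kappa$.

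## 5 Best-of-Both-Worlds Bound: Adapting to Stochastic Labels

We now ask the same question for stochastic data. Consider classification with $K$ deterministic experts and $\mathcal E=\mathcal W\times\mathcal Y$. The labels have *margin* $\beta>0$ if they are independent and some $x^*\in\mathcal X$ satisfies

$$\mathbb P[y_t=x^*(w_t)]\ge\mathbb P[y_t=a]+\beta\qquad\text{for all }t\text{ and all }a\ne x^*(w_t).$$

The contexts are an arbitrary fixed sequence. Follow-the-leader (FTL) can then make $K-1$ mistakes even without noise, so competing with FTL does not suffice. In contrast to the small-loss case, the base learner alone does not suffice either.

**Theorem 5.** *Let $QT\ge3$ and $64\ln(QT)\le C^2\le64T$. Consider a learner whose only access to $\mathcal X$ is through queries $\mathcal B(S,w)$, on arbitrary histories of total length at most $Q$. There is a binary problem with margin $1/2$, and a base learner with regret bound $C\sqrt n$, on which*

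$$\mathbb E R_T\ge\frac{C\sqrt T}{96}-\frac12.$$

The offline oracle removes this obstacle because it can correct past labels. The following procedure teaches the corrected labels to the base learner. Converting offline estimates into online ones is studied in general by Foster et al. (2024).

> **Relabel($E$).** Start with an empty list $S$ and proceed in epochs.
>
> 1. Predict a most likely label $a_t$ under $\mathcal B(S,w_t)$.
> 2. After seeing $y_t$, use the oracle to find a best expert $\widehat x$ on all examples since this procedure started.
> 3. If $\widehat x(w_s)\ne a_s$ in at least $8E$ rounds $s$ of the current epoch, choose one such $s$ uniformly. Append $(w_s,\widehat x(w_s))$ to $S$ and start a new epoch.

We alternate between the procedures using regret budgets, following the idea of FlipFlop (de Rooij et al., 2014) and its oracle-efficient version in Wang et al. (2022). The *excess* of an interval $[s,t]$ is the learner's loss on it minus $L_t^*-L_{s-1}^*$. It can be computed with the oracle.

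> **Algorithm 2: Alternation with doubling budgets**
>
> Set $n_0=\lceil100C^2\rceil$. In stage $i=1,2,\dots$, run the following three phases in order. End each phase when its excess exceeds $2^i$.
>
> 1. FTL on the entire history.
> 2. A fresh copy of Algorithm 1 with $\kappa=2$ and $\epsilon=1$.
> 3. A fresh copy of Relabel$\big(2^i/(10n_0)\big)$.

**Theorem 6.** *Suppose $\mathcal B$ has regret bound $C\sqrt n$ with $C\ge1$. Let $R_T^{\mathrm{FTL}}$ be the regret of FTL. On every sequence, Algorithm 2 satisfies*

$$R_T=O\!\left(\min\left\{R_T^{\mathrm{FTL}}+1,\ C\sqrt{L_T^*}+C^2\right\}\right).$$

*If the labels have margin $\beta$, which the algorithm need not know, then also*

$$\mathbb E R_T=O\!\left(\frac{C^2\ln(2K)}{\beta^2}\right).$$

Both theorems are proved in Appendix C, which also treats sampled base learners.

## 6 Conclusion

The tie ratio is the exact price of converting a $\sqrt T$ regret bound into a small-loss bound. For classification this price is a constant, while for general losses it can eliminate all benefit from small $L_T^*$. Adaptation to stochastic labels additionally requires the offline oracle. We do not know whether the small-loss conversion can use only a constant number of oracle calls per round, or whether a base learner and an oracle together yield second-order bounds on all sequences.

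## References

- J. Abernethy, Y. H. Jung, C. Lee, A. McMillan, A. Tewari. Online learning via the differential privacy lens. NeurIPS, 2019.
- C. Allenberg, P. Auer, L. Györfi, G. Ottucsák. Hannan consistency in on-line learning in case of unbounded losses under partial monitoring. ALT, 2006.
- N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor, E. Yogev. Adversarial laws of large numbers and optimal regret in online classification. STOC, 2021.
- I. Attias, S. Hanneke, A. Ramaswami. Regret–oracle complexity tradeoffs in agnostic online learning. arXiv:2605.07155, 2026.
- A. Block, A. Shetty. Small loss bounds for online learning separated function classes: a Gaussian process perspective. arXiv:2502.10292, 2025.
- N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- P. Christiano. Online local learning via semidefinite programming. STOC, 2014.
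- A. Cutkosky. Combining online learning guarantees. COLT, 2019.
- S. de Rooij, T. van Erven, P. Grünwald, W. Koolen. Follow the leader if you can, hedge if you must. JMLR, 2014.
- M. Dudík, N. Haghtalab, H. Luo, R. Schapire, V. Syrgkanis, J. Wortman Vaughan. Oracle-efficient online learning and auction design. JACM, 2020.
- Y. Filmus, S. Hanneke, I. Mehalel, S. Moran. Optimal prediction using expert advice and randomized Littlestone dimension. COLT, 2023.
- D. Foster, Y. Han, J. Qian, A. Rakhlin. Online estimation via offline estimation: an information-theoretic framework. arXiv:2404.10122, 2024.
- E. Hazan, S. Kale, S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. COLT, 2012.
- E. Hazan, T. Koren. The computational power of optimization in online learning. STOC, 2016.
- A. Kalai, S. Vempala. Efficient algorithms for online decision problems. JCSS, 2005.
- N. Littlestone. From on-line to batch learning. COLT, 1989.
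- T. Lykouris, K. Sridharan, É. Tardos. Small-loss bounds for online learning with partial information. COLT, 2018.
- J. J. Mayo. Minimax-optimal small-loss bounds for online linear optimisation on $\ell_p$ balls. arXiv:2610.36097, 2026.
- M. Neely. *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.
- S. Sakaue. Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization. arXiv:2611.27572, 2026.
- V. Syrgkanis, A. Krishnamurthy, R. Schapire. Efficient algorithms for adversarial contextual learning. ICML, 2016.
- D. van der Hoeven. Exploiting the surrogate gap in online multiclass classification. NeurIPS, 2020.
- G. Wang, Z. Hu, V. Muthukumar, J. Abernethy. Adaptive oracle-efficient online learning. arXiv:2210.09385, 2022.

## Appendix A: Omitted Proofs from Section 3

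### A.1 Proof of Lemma 1

Call a weight vector *critical* if every outcome in its support is charged. We first show that every dataset contains a critical one with the same optimum.

**Lemma 4.** *For every $v\ge0$ there is a critical $v'$ with $0\le v'\le v$ and $\operatorname{OPT}(v')=\operatorname{OPT}(v)$. It satisfies $\|v'\|_1\le\kappa\operatorname{OPT}(v)$, where $\kappa$ is the tie ratio. Moreover, some critical probability distribution has optimum exactly $1/\kappa$.*

*Proof.* Minimize $\|v'\|_1$ over the compact set

$$\{v':0\le v'\le v,\ \operatorname{OPT}(v')=\operatorname{OPT}(v)\}.$$

Suppose an outcome $y$ in the support of the minimizer is not charged under $v'$. Decreasing $v'_y$ slightly leaves each leader's loss unchanged and keeps every other action's loss above the optimum. This contradicts minimality, so $v'$ is critical. The bound on $\|v'\|_1$ follows from Definition 2 if the optimum is positive, and from $v'=0$ otherwise.

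Every leader of $v$ must have the same total loss under $v'$ as under $v$. Hence $v'_y=v_y$ for every outcome charged under $v$. Passing from $v$ to $v'$ therefore cannot decrease the ratio in Definition 2. After normalization, $\kappa$ is the supremum of $1/\operatorname{OPT}$ over critical distributions.

These distributions form a closed set. Indeed, a convergent sequence of them has a subsequence with a fixed support and a fixed set of leaders. In the limit, the support can only shrink and the set of leaders can only grow. Since $\operatorname{OPT}$ is continuous and positive on this compact set, the supremum is attained. ∎

We now prove Lemma 1. If $\kappa\lambda\ge1$, every $p$ works. Otherwise, take any distribution $v$ and let $v'$ be given by Lemma 4. Then

$$\sum_yv_y\big(\ell(q,y)-\lambda\big)_+\ge\sum_yv'_y\big(\ell(q,y)-\lambda\big)\ge(1-\kappa\lambda)\operatorname{OPT}(v).$$

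It follows that

$$\max_{v\in\Delta(\mathcal Y)}\ \min_{p\in\Delta(\mathcal A)}\ \sum_yv_y\Big[(1-\kappa\lambda)\ell(p,y)-\big(\ell(q,y)-\lambda\big)_+\Big]\le0.$$

The minimax theorem gives one $p$ that works for all $y$. ∎

### A.2 Proof of Lemma 2

Given $v$, select $j+1$ leaders, or all leaders if there are fewer. Every charged outcome costs at least $\tau$ to one of the selected leaders. The total charged weight is therefore at most $(j+1)\operatorname{OPT}(v)/\tau$.

For the rounding rule, put $\theta=\lambda/\tau$. The vector $q-r$ is nonnegative and has mass at least $1-\kappa\lambda$, so

$$(1-\kappa\lambda)\ell(p,y)\le\ell(q,y)-\ell(r,y).$$

If $\ell(p,y)=0$, then (1) is immediate. Otherwise it suffices to show that $r$ puts mass at least $\theta$ on actions with positive loss on $y$, since then $\ell(r,y)\ge\lambda$.

If $c<1$, then $r$ has total mass $(j+1)\theta$, of which at most $j\theta$ lies on zero-loss actions. If $c=1$, take an action with $p(a)>0$ and $\ell(a,y)>0$. It has $q(a)>\theta$, and hence $r(a)=\theta$. ∎

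### A.3 Proof of Lemma 3

Write $\widehat\ell_t=\ell(p_t,y_t)$ and $b_t=\mathbb I[t\in F]$. Define

$$Z_t=n_t-\kappa\widehat L_t,\qquad D_t=\epsilon\kappa(\widehat L_t+1),\qquad z_t=Z_t-Z_{t-1}=b_t-\kappa\widehat\ell_t.$$

If round $t$ is forwarded, then $\lambda_t<1$, so $Z_{t-1}<D_{t-1}$. Since $\kappa\ge1$,

$$n_t\le(1+\epsilon)\kappa(\widehat L_{t-1}+1)\qquad(t\in F).\tag{4}$$

This proves the first claim.

The right side of (1) in round $t$ equals $b_t(\ell(q_t,y_t)-\lambda_t)$. Therefore

$$\widehat\ell_t-b_t\ell(q_t,y_t)\le-\lambda_tz_t.\tag{5}$$

Let $\Phi_t=(Z_t)_+^2/(2D_t)$. We have $D_t\ge D_{t-1}$ and $(Z_t)_+\le|(Z_{t-1})_++z_t|$, so

$$\Phi_t\le\Phi_{t-1}+\lambda_tz_t+\frac{z_t^2}{2D_{t-1}}.$$

Combine this with (5) and sum over $t$. Using $\Phi_0=0\le\Phi_T$ and $z_t^2\le b_t+\kappa^2\widehat\ell_t$, we get

$$\widehat L_T-\sum_{t\in F}\ell(q_t,y_t)\le\sum_{t\in F}\frac1{2D_{t-1}}+\frac{\kappa}{2\epsilon}\sum_{t=1}^T\frac{\widehat\ell_t}{\widehat L_{t-1}+1}.\tag{6}$$

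Since $u\le\log_2(1+u)$ on $[0,1]$, the last sum is at most $\log_2(\widehat L_T+1)$. By (4), $2D_{t-1}\ge\epsilon n_t$ for $t\in F$. Moreover,

$$\sum_{i=1}^{n_T}\frac1i\le\log_2(n_T+1)\le\log_2\!\big(2\kappa(\widehat L_T+2)\big)\le2\kappa\log_2(\widehat L_T+2),\tag{7}$$

where the last step uses $\log_2(2\kappa)\le2\kappa-1$. The right side of (6) is thus at most

$$\frac{5\kappa}{2\epsilon}\log_2(\widehat L_T+2)\le\frac{4\kappa}{\epsilon}\ln(\widehat L_T+2).\qquad∎$$

### A.4 Proof of Theorem 1

The distributions $(q_t)_{t\in F}$ are exactly the predictions of $\mathcal B$ on the forwarded sequence. Its guarantee holds for every sequence, and losses are nonnegative. Hence

$$\sum_{t\in F}\ell(q_t,y_t)\le\min_x\sum_{t\in F}\ell(x(w_t),y_t)+U(|F|)\le L_T^*+U(|F|).$$

Lemma 3 now gives (2).

For (3), put $a=C\sqrt{(1+\epsilon)\kappa}$, $b=4\kappa/\epsilon$, $Y=\sqrt{\widehat L_T+1}$ and $H=b\ln(1+Y^2)$. Inequality (2) gives

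$$Y^2\le L_T^*+1+aY+H.\tag{8}$$

Thus $Y\le a+\sqrt{L_T^*}+\sqrt{1+H}$, and

$$R_T\le aY+H\le a\sqrt{L_T^*}+\tfrac32(a^2+H+1).$$

Since $H\le bY$, inequality (8) also gives $Y\le a+b+\sqrt{L_T^*+1}$. Consequently,

$$H\le b\ln\!\big(4(L_T^*+b^2+a^2)\big)\le b\ln\!\big(4(L_T^*+b^2)\big)+a^2.$$

Substituting this bound proves (3). ∎

### A.5 Proofs of Theorem 2 and Corollary 1

**The outcome distribution.** By Lemma 4, choose a critical distribution $v$ with $\operatorname{OPT}(v)=1/\kappa$. Let $\mathcal V$ be its support and let $q$ be uniform over its leaders. Then

$$\mathbb E_{y\sim v}\ell(q,y)=1/\kappa,\qquad\lambda_0:=\min_{y\in\mathcal V}\ell(q,y)>0.$$

For $0<\lambda\le\lambda_0$ and $y\in\mathcal V$, obtain $q_y$ from $q$ as follows. From each action with positive loss on $y$, move a fraction $\lambda/\ell(q,y)$ of its mass to an action with zero loss on $y$. This gives

$$\ell(q_y,y)=\ell(q,y)-\lambda.\tag{9}$$

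**The problem.** Take $\lambda=(C\sqrt T-1)/T$, which lies in $(0,\lambda_0]$ for large $T$. Put $M=T|\mathcal Y|$ and $K=M+1+QMT$. Draw distinct uniformly random contexts $w_1,\dots,w_T\in[K]$ and independent outcomes $y_t\sim v$. The adversary plays these examples in order, and $\mathcal E$ is the set of these examples.

For $s\in[T]$ and $y\in\mathcal V$, define an expert $x_{s,y}$. It plays $q_{y_i}$ on $w_i$ for $i<s$, plays $q_y$ on $w_s$, and plays $q$ elsewhere. Give these experts distinct uniformly random names in $\{2,\dots,K\}$. All other experts always play $q$. The oracle breaks ties in favor of expert $1$, and then among the $x_{s,y}$ by smallest $s$ and a fixed order on $y$.

The expert $x_{T,y_T}$ and (9) show that

$$\mathbb E L_T^*\le T/\kappa-\lambda T.\tag{10}$$

**The base learner.** On a new context, play $q$. On a repeated context, play a zero-loss action for the outcome previously seen with it. Consider a sequence from $\mathcal E$ with $n$ examples, of which $d\ge1$ are distinct. Repetitions contribute no positive regret. Against $x_{s,y}$, each first occurrence contributes at most $\lambda$, except that $w_s$ may contribute $1$. The regret is therefore at most

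$$1+\lambda(d-1)\le C\sqrt d\le C\sqrt n.$$

The first inequality holds at $d=1$ and at $d=T$, and between them by concavity.

**The lower bound.** Consider a simulated run, also limited to query cost $Q$. In round $t$, its queries are answered as if only the experts $x_{s,y}$ with $s\le t$ were special and all others always played $q$. These answers depend only on $w_{\le t}$, $y_{<t}$, and the names of those experts. The simulated action in round $t$ is thus independent of $y_t$. The expected total loss in this run is at least $T/\kappa$.

Call a name queried in round $t$ *premature* if it names $w_s$ or $x_{s,y}$ for some $s>t$. The real and simulated runs agree until a premature name is queried. This is clear for evaluation queries. For an oracle call containing no future context, every $x_{s,y}$ with $s>t$ ties with $x_{t,y_t}$ and loses the tie.

Conditional on the simulated history, future names are uniform among those not yet assigned. Each queried name is therefore premature with probability at most $M/(K-M-1)=1/(QT)$. The two runs differ with probability at most $1/T$, so the real expected loss is at least $T/\kappa-1$. With (10),

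$$\mathbb E R_T\ge\lambda T-1=C\sqrt T-2.$$

This proves Theorem 2.

For Corollary 1, use the avoidance game with uniform $v$ and $q$, so that $\lambda_0=1/A$. Take $T=A^2$ and $C=1+1/A\le2$. Then $\lambda=\lambda_0$, and (9) gives $L_T^*=0$. The regret bound above becomes $\sqrt T-1$. ∎

### A.6 Proof of Theorem 3

Use $v$, $q$ and $q_y$ from Appendix A.5, with $\lambda=C/(4\sqrt{T\ln|\mathcal Y|})$. For zero-one losses, the mass moved in constructing $q_y$ is exactly $\lambda$. Hence $|\ell(q_y,y')-\ell(q,y')|\le\lambda$ for every outcome $y'$.

Let $\mathcal W=[T]$, and let $\mathcal X$ contain all maps from $\mathcal W$ to $\{q_y:y\in\mathcal V\}$. The base learner runs a separate copy of exponential weights for each context. For losses in $[0,1]$, exponential weights with a decreasing learning rate has regret at most $2\sqrt{r\ln|\mathcal Y|}$ after $r$ rounds (Cesa-Bianchi and Lugosi, 2006, Theorem 2.3). Here the losses in each round lie in an interval of length $2\lambda$. By rescaling and Cauchy–Schwarz, the total regret on $n$ examples is at most

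$$4\lambda\sqrt{nT\ln|\mathcal Y|}=C\sqrt n.$$

Now present each context once, with independent outcomes from $v$. Every learner has expected loss at least $T/\kappa$, while (9) gives $\mathbb E L_T^*\le T/\kappa-\lambda T$. The expected regret is at least $\lambda T$. ∎

## Appendix B: Proof of Theorem 4

Fix $n<t$. If the list ever reaches length $n$, condition on the history at that moment. The list $S$ is then fixed, and its pool is an initial segment of a fresh independent sequence of samples. The example $(w_t,y_t)$ is fixed because the adversary is oblivious.

By Hoeffding's inequality, the average loss of the first $k_{n,t}$ samples on this example exceeds $\ell(\mathcal B(S,w_t),y_t)$ by more than $1/(n+1)$ with probability at most

$$\exp\!\left(-\frac{2k_{n,t}}{(n+1)^2}\right)\le\Big(\frac{\xi}{2t}\Big)^4.$$

The sum of these probabilities over all $0\le n<t$ and $t\ge1$ is less than $\xi$. Outside these events, the sampled advice satisfies

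$$\sum_{t\in F}\ell(q_t,y_t)\le L_T^*+U(n_T)+\sum_{i=1}^{n_T}\frac1i.$$

By (7), the last sum is at most $3\kappa\ln(\widehat L_T+2)$. Lemma 3 applies to arbitrary advice, so (2) holds with $7$ in place of $4$. The derivation of (3) is unchanged apart from this constant. The number of samples is at most $\sum_{n=0}^{n_T}k_{n,T}$. ∎

## Appendix C: Omitted Proofs from Section 5

### C.1 Proof of Theorem 5

Put $s=C^2/64\ge1$ and $\pi=\frac16\sqrt{s/T}\le\frac16$. Let $\mathcal W=[T]$, $w_t=t$ and $\mathcal X=\{x^*\}$, where the values $x^*(w)$ are independent Bernoulli variables of mean $\pi$. Obtain the labels by flipping these values independently with probability $1/4$. Conditional on all labels, the values $x^*(w)$ remain independent, with means $\pi_w\le3\pi$.

**An algorithm that does not know $x^*$.** Define

$$\phi(u)=\begin{cases}0,&u\le0,\\u^2/2,&0\le u\le1,\\u-1/2,&u\ge1.\end{cases}$$

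Algorithm $\mathcal P$ divides its input into blocks of lengths $1,2,4,\dots$. In the block of length $2^k$ it uses $\eta=\sqrt{s/2^k}$. Let $G_w$ be the number of ones minus the number of zeros seen so far at context $w$ in this block. The algorithm predicts $1$ at $w$ with probability $\phi'(\eta G_w)$.

Fix an input sequence, and let $\mathrm{Reg}$ be the regret of $\mathcal P$ on a prefix of one block. Since $\phi'$ is $1$-Lipschitz, summing the increments of $\sum_w\phi(\eta G_w)$ gives

$$\eta\,\mathrm{Reg}\le\sum_w\big[\eta G_wx^*(w)-\phi(\eta G_w)\big]+\frac s2.\tag{11}$$

For every real $u$,

$$\ln\big(1+\pi_w(e^u-1)\big)\le\phi(u)+2\pi_w^2.$$

For $u\le0$, the left side is nonpositive. On $[0,1]$, it is at most $2\pi_wu\le u^2/2+2\pi_w^2$. Beyond $1$, its derivative is at most $1$.

Conditional on the labels, the exponential of the sum in (11) therefore has expectation at most $e^{18\pi^2T}=e^{s/2}$. Markov's inequality gives

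$$\mathbb P\big[\mathrm{Reg}>2\sqrt{s2^k}\ \big|\ y_1,\dots,y_T\big]\le e^{-s}.\tag{12}$$

If the event in (12) occurs for no block prefix, then summing over blocks bounds the regret after every $n$ examples by $7\sqrt{sn}$.

**The base learner.** Let $\mathcal B$ follow $\mathcal P$ until its regret after some number $n$ of examples exceeds $7\sqrt{sn}$. From then on, it predicts with $x^*$. On every sequence its regret is at most $7\sqrt{sn}+1\le C\sqrt n$.

**The lower bound.** Simulate the learner with $\mathcal P$ in place of $\mathcal B$, keeping the query limit. Its queries are now functions of the labels and its own coins. By (12) and a union bound over at most $Q$ prefixes, the real and simulated runs differ with probability at most $Qe^{-s}\le1/T$.

In the simulated run, the prediction in round $t$ is independent of $x^*(t)$, so they disagree with probability at least $\pi$. The real run thus has at least $\pi T-1$ expected disagreements. The label flip in round $t$ is independent of the prediction and of $x^*$, so each disagreement costs $1/2$ in expected regret. Hence

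$$\mathbb E R_T\ge\frac{\pi T-1}{2}=\frac{C\sqrt T}{96}-\frac12.$$

Averaging gives a fixed $x^*$ with this property. ∎

### C.2 Proof of Theorem 6

The excesses of the phases sum to $R_T$, and the excess of a phase increases by at most $1$ per round. If $I$ is the last stage started, then

$$R_T\le3\sum_{i=1}^I(2^i+1)\le9\cdot2^I.\tag{13}$$

Also, $L_t^*-L_{s-1}^*$ is at least the loss of the best expert on $[s,t]$. The excess of a phase is therefore at most the regret within that phase.

**Arbitrary sequences.** The one-round excess of FTL on the entire history is nonnegative, and these excesses sum to $R_T^{\mathrm{FTL}}$. Hence no FTL phase has excess greater than $R_T^{\mathrm{FTL}}$. By Theorem 1, the excess of every filter phase is $O(C\sqrt{L_T^*}+C^2)$. If $I\ge2$, both phases exceeded $2^{I-1}$ in stage $I-1$. Together with (13), this proves the first claim.

**Stochastic labels.** We show that a Relabel phase with $E\ge2\ln(8K)/\beta^2$ ends with probability at most $1/4$, conditional on the history at its start. All counts below refer to this phase.

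Fix $x\in\mathcal X$. On the rounds where $x$ disagrees with $x^*$, let $X_1,X_2,\dots$ be the loss of $x$ minus the loss of $x^*$. These variables are independent, lie in $[-1,1]$, and have means at least $\beta$. By Hoeffding's lemma,

$$\exp\Big(-\beta\sum_{i\le d}X_i+\frac{d\beta^2}{2}\Big)$$

is a nonnegative supermartingale. By Ville's inequality, the probability that $\sum_{i\le d}X_i\le0$ for some $d\ge E$ is at most $e^{-E\beta^2/2}\le1/(8K)$. Thus, with probability at least $7/8$, every empirical minimizer on every prefix of the phase disagrees with $x^*$ on fewer than $E$ rounds of that prefix. Condition on labels for which this holds.

Each appended example is chosen uniformly from at least $8E$ candidates. Its label therefore differs from that of $x^*$ with conditional probability at most $1/8$. The base learner has loss at least $1/2$ on each appended example, because $S$ was unchanged during the epoch and the appended label differs from the most likely label that was predicted.

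If $n_0$ examples are appended, the base learner's guarantee forces $x^*$ to err on at least

$$n_0/2-C\sqrt{n_0}\ge n_0/4$$

of them. By the Azuma–Hoeffding inequality, this has probability at most $e^{-n_0/32}<1/8$. Outside this event there are at most $n_0$ epochs.

Before the last round of an epoch, the learner disagrees with the current empirical minimizer on fewer than $8E$ of that epoch's rounds. It therefore disagrees with $x^*$ at most $9E+1$ times in the whole epoch. At every time, its regret within the phase is at most

$$n_0(9E+1)+E\le10n_0E,$$

which is the budget of the phase. So the phase never ends, with probability at least $3/4$.

Let $i^*$ be the first stage with $2^{i^*}/(10n_0)\ge2\ln(8K)/\beta^2$. We have shown that $\mathbb P[I\ge i^*+k]\le4^{-k}$ for every $k\ge0$. Hence

$$\mathbb E\,2^I\le2^{i^*+1}=O\big(C^2\ln(2K)/\beta^2\big),$$

and (13) completes the proof. ∎

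**Sampled base learners.** For a given horizon $T$, use $O(T^2\ln(2T|\mathcal Y|))$ fresh samples per round. With probability at least $1-1/T$, all predictions of $\mathcal B$ are then estimated to within $1/T$ in every coordinate. Accurate estimates add at most $1$ to the base learner's regret on any list $S$. For the analysis, replace each inaccurate estimate by the exact prediction. The proof above applies to this modified run with $C+1$ in place of $C$, and the modification changes the expected regret by at most $1$. Both bounds of Theorem 6 therefore hold in expectation.
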